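# Sharp Concentration of Pseudo-Posteriors Built from Batched Regression Discrepancies

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the simulation-based inference method of Farahi, Rose and Torrey, which weights $N$ prior draws by a Gaussian kernel of bandwidth $\tau$ applied to the mean of $M$ simulated regression residuals. Their main theorem asserts concentration on an identified set when $\tau\to0$ and $M\tau^2\to\infty$. We determine exactly which joint schedules $(M,\tau,N)$ guarantee concentration. The result covers polynomial, stretched-exponential and exponential tails, with or without correct specification, and allows an estimated regression. For correctly specified simulators with an exponential moment, the population condition relaxes to $M^3\tau^2\to\infty$. Under the polynomial moments originally assumed, $M\tau^2\to\infty$ is insufficient: one needs either $\tau^{-2}=O(\log M)$ or a polynomial upper bound on $N$. Under a prior mass condition we also find the worst-case contraction rate, up to constants, for finite or infinite $N$ and every $\tau\ge1/M$. Clipping the residuals restores the original guarantee under weaker assumptions.

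## 1 Introduction

Many scientific models can be simulated but have no usable likelihood. Simulation-based inference calibrates them by favoring parameters whose output resembles the data. In approximate Bayesian computation (ABC), resemblance is measured through a summary statistic and a tolerance (Sisson et al., 2018).

The asymptotic theory of ABC mostly gives sufficient conditions. Frazier et al. (2018) derive concentration rates from a deviation bound and a polynomial lower bound on prior mass, and Frazier et al. (2020) treat misspecified simulators. Monte Carlo error is analyzed by Biau et al. (2015) for a fixed data set and by Li and Fearnhead (2018) in regular models. Nguyen (2026) transfers contraction from the ideal ABC posterior to its Monte Carlo version when there are enough draws. Related sufficient conditions are available for Gibbs posteriors with simulated losses (Frazier et al., 2024; Farahi, Zhou and Vashistha, 2026).

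Farahi, Rose and Torrey (2026), henceforth FRT, analyze a particularly economical scheme. A linear regression is fitted once to the observations, and each parameter draw is scored by its average simulated residual. Their Theorem 4.8 assumes a compact parameter space, correct specification and $2+\delta$ moments. It states that the population pseudo-posterior concentrates on the identified set if $\tau\to0$ and $M\tau^2\to\infty$. The regression coefficient is held at its limit, the argument for the weighted sample sends $N\to\infty$ first, and no contraction rate is given.

We replace this statement by three results.

1. **A necessary and sufficient condition** (Theorem 4.2). We characterize the schedules that give almost sure concentration throughout a tail class. Compactness, continuity and quantitative prior mass bounds are not needed. For a correctly specified light-tailed simulator, the bandwidth threshold moves from $M^{-1/2}$ to $M^{-3/2}$. For heavy tails, the characterization shows that FRT's theorem needs correction.
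2. **The exact worst-case rate** (Theorem 4.3). With $q$ moments and prior mass exponent $\alpha$, the rate is
$$N^{-1/\alpha}+\max(\tau,M^{-1/2})\sqrt{\log K}+(K/M^{q-1})^{1/q},\qquad K=\min(N,\tau^{-\alpha},M^{\alpha/2}).$$
3. **A repair** (Proposition 4.4). After clipping, $M\tau^2\to\infty$ suffices with two moments, even under misspecification.

To our knowledge, neither the joint characterization nor the matching finite-$N$ rate has appeared before.

Section 2 fixes notation and Section 3 develops the tools. Section 4 contains the concentration results, Section 5 gives an explicit example, and Section 6 discusses limitations. Proofs are in the appendix.

## 2 Problem Setup

**Surrogate regression and simulator.** Let $\beta^\circ$ be the population least-squares coefficient of $Y$ on $\mathbf X=(1,X^\top)^\top$ under the observed law. A parameter $\theta\in\Theta$ has prior $p$, and given $\theta$ the simulator produces i.i.d. copies of $(X,Y)$. Define
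$$Z=Y-\beta^{\circ\top}\mathbf X,\qquad \mu(\theta)=\mathbb E[Z\mid\theta],\qquad v(\theta)=\operatorname{Var}(Z\mid\theta).$$

**Batched simulation and kernel weighting.** Draw $\theta_1,\theta_2,\dots$ independently from $p$, each with its own sequence of residuals $Z_{j,1},Z_{j,2},\dots$. Put
$$R_j=\frac1M\sum_{m=1}^M Z_{j,m},\qquad k_\tau(r)=e^{-r^2/(2\tau^2)},\qquad \Pi=\frac{\sum_{j\le N}k_\tau(R_j)\,\delta_{\theta_j}}{\sum_{j\le N}k_\tau(R_j)}.$$
Almost sure statements refer to this single array. We call $(\theta_j,R_j)$ a particle and write $(\theta,R)$ for a generic one. For an event $B$ concerning $(\theta,R)$, $\Pi(B)$ is the total normalized weight of the particles in $B$.

We allow $N=\infty$, with averages over particles replaced by expectations. Then $\Pi$ is FRT's population target $\pi_{M,\tau}(d\theta)\propto\mathbb E[k_\tau(R)\mid\theta]\,p(d\theta)$.

**Schedules and concentration.** A *schedule* is a deterministic sequence $(\tau_M,N_M)$ with $0<\tau_M\to0$ and $N_M\to\infty$. Set
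$$\mu_*=\inf_\Theta|\mu|,\qquad \Delta(\theta)=|\mu(\theta)|-\mu_*,\qquad \Theta^\dagger=\{\Delta=0\}.$$
We say that $\Pi$ *concentrates* if $\Pi(\Delta>\eta)\to0$ for every $\eta>0$.

**Assumption 2.1 (Basic regularity).** We have $\sup_\theta\mathbb E[Z^2\mid\theta]<\infty$, $\inf_\theta v(\theta)>0$, and $p(\Delta<\varepsilon)>0$ for every $\varepsilon>0$.

**Tail classes.** A model satisfying Assumption 2.1 belongs to

- $\mathcal P_q$, for $q>2$, if $\sup_\theta\mathbb E[|Z|^q\mid\theta]<\infty$;
- $\mathcal W_\gamma$, for $0<\gamma\le1$, if $\sup_\theta\mathbb E[e^{a|Z|^\gamma}\mid\theta]<\infty$ for some $a>0$.

**Relation to the original assumptions.** FRT's Assumption 4.1 requires compact $\Theta$, continuous $\mu$ and $v$, and uniform variance and $(2+\delta)$-moment bounds. Their Assumption 4.2 says that some parameter reproduces the observed law. Their Assumption 4.3 requires a continuous positive prior density near $\Theta^\dagger$ and a gap in $\mu^2$ outside each open $U\supset\Theta^\dagger$. Their models therefore lie in $\mathcal P_{2+\delta}$ with $\mu_*=0$. By the gap condition, concentration in our sense gives their conclusion $\Pi(U)\to1$.

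## 3 Theoretical Results

Throughout, $c$ and $C$ denote positive constants that may change between occurrences.

### 3.1 Comparison with Rejection Sampling

The first lemma reduces statements about self-normalized weights to acceptance probabilities for one particle. It is related to the view of kernel ABC as randomized acceptance (Wilkinson, 2013) and to the random tolerance in nearest-neighbor ABC (Biau et al., 2015).

**Lemma 3.1 (Comparison).** The following hold for all $M$, $\tau$ and $1\le N\le\infty$.

(a) If $u_0\ge0$ and $\mathbb P(B,|R|\le u)\le\delta\,\mathbb P(B',|R|\le u)$ for all $u\ge u_0$, then
$$\mathbb E\Pi(B)\le\delta\,e^{u_0^2/(2\tau^2)}\,\mathbb E\Pi(B').$$

(b) If $\mathbb P(|R|\le u)\ge s>0$, then
$$\mathbb E\Pi(B)\le e^{-Ns/8}+\frac2s\,e^{u^2/(2\tau^2)}\,\mathbb E[k_\tau(R);B].$$

### 3.2 Frequency of Atypical Batches

Let $V=Z$. If $\|X\|$ obeys the same uniform tail condition as $Z$, we may instead take $V=(Z,X)$. Call a particle an *$\varepsilon$-outlier* if some coordinate of its batch mean of $V$ differs from its conditional expectation by more than $\varepsilon$. Let $f_M(\varepsilon)$ be the fraction of outliers among the first $N_M$ particles.

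**Lemma 3.2 (Outliers).** Fix a schedule and $\varepsilon>0$. In $\mathcal P_q$, almost surely $f_M(\varepsilon)=o(M^{1-q})$. In $\mathcal W_\gamma$, there is $c>0$ such that almost surely $f_M(\varepsilon)\le e^{-cM^\gamma}$ for all large $M$.

The polynomial case adapts arguments of Baum and Katz (1965) and Bai and Yin (1993, Lemma 2).

### 3.3 Small-Ball Probabilities

Bandwidths below $M^{-1/2}$ require information that a global normal approximation does not supply. Neither lemma below assumes a density.

**Lemma 3.3 (Return to a bounded interval).** Given $C_0,v_0,\kappa>0$, there are $\varepsilon,L,M_0>0$ with the following property. If $Z_m$ are i.i.d. with $\mathbb E|Z_1|^3\le C_0$, $\operatorname{Var}Z_1\ge v_0$ and $|\mathbb EZ_1|\le\varepsilon$, then
$$\mathbb P(|Z_1+\dots+Z_M|\le L)\ge e^{-\kappa M}\qquad(M\ge M_0).$$

**Lemma 3.4 (Local bounds).** Suppose $q>2$, $\mathbb E[|Z|^q\mid\theta]\le C_0$ and $v(\theta)\ge v_0>0$. There are $L\ge1$ and $c,C>0$, depending only on $(q,C_0,v_0)$, such that the following hold with
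$$\psi(u)=\min(1,u\sqrt M),\qquad T(r)=e^{-cMr^2}+M^{1-q}r^{-q},$$
for all $M\ge2$, $u\ge L/M$ and $r>0$.

(a) If $|\mu(\theta)|\le c\max(u,M^{-1/2})$, then $\mathbb P(|R|\le u\mid\theta)\ge c\,\psi(u)$.

(b) $\mathbb P(|R|\le u,\ |R-\mu(\theta)|>r\mid\theta)\le C\,\psi(u)\,T(r)$.

The factor $\psi(u)$ appears in both bounds and cancels under normalization.

## 4 Concentration Properties

### 4.1 A Necessary and Sufficient Condition

An unsuitable parameter can receive a large weight through an atypical batch. This is harmless if there are too few particles for such a batch to occur, or if the kernel is wide enough for suitable parameters to outweigh it. The table quantifies both alternatives.

| Class | Particle condition | Bandwidth condition, $\mu_*=0$ | Bandwidth condition, $\mu_*$ unrestricted |
|---|---|---|---|
| $\mathcal P_q$ | $N=O(M^{q-1})$ | $\tau^{-2}=O(\log M)$ | $\tau^{-2}=o(\log M)$ |
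| $\mathcal W_\gamma$, $\gamma<1$ | $\log N=o(M^\gamma)$ | $\tau^{-2}=O(M^\gamma)$ | $\tau^{-2}=o(M^\gamma)$ |
| $\mathcal W_1$ | $\log N=o(M)$ | $\tau^{-2}=o(M^3)$ | $\tau^{-2}=o(M)$ |

Choosing a row and one of the last two columns specifies one of six model classes.

**Definition 4.1.** A schedule is *admissible* for a class if every subsequence has a further subsequence along which the particle condition or the bandwidth condition holds.

Subsequences are needed only because a schedule may alternate between the two conditions.

**Theorem 4.2 (Sharp joint concentration).** Fix one of the six classes and a schedule.

(a) If the schedule is admissible, then $\Pi$ concentrates almost surely for every model in the class. This remains true when the weights are computed with any deterministic $\beta_M\to\beta^\circ$, provided $\|X\|$ obeys the same uniform tail condition as $Z$.

(b) If the schedule is not admissible, there are a fixed model in the class and a closed set $F$ with $\inf_F\Delta>0$ such that $\Pi(F)\to1$ in probability along a subsequence. In this model $\Theta^\dagger$ is a single point and FRT's Assumptions 4.1 and 4.3 hold. For the classes with $\mu_*=0$, their Assumption 4.2 holds as well.

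**Remarks.**

(i) Under FRT's assumptions, the population target is guaranteed to concentrate exactly when $\liminf\tau_M^2\log M>0$. No polynomially decaying bandwidth suffices. The weighted sample, however, concentrates for *every* $\tau_M\to0$ if $N_M\to\infty$ and $N_M=O(M^{1+\delta})$.

(ii) With an exponential moment and correct specification, $M^3\tau_M^2\to\infty$ suffices for every $N_M\to\infty$, and it is necessary for the population guarantee. FRT's condition $M\tau_M^2\to\infty$ is the exact population condition when an exponential moment exists and misspecification is allowed.

(iii) By conditioning, part (a) applies to any strongly consistent estimate $\widehat\beta$ that is independent of the simulations. The observed sample size may grow arbitrarily slowly relative to $M$, $1/\tau$ and $N$.

### 4.2 Exact Contraction Rates

For $q>2$ and $\alpha>0$, let $\mathcal M$ be the class of models with
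$$\sup_\theta\mathbb E[|Z|^q\mid\theta]\le C_0,\qquad \inf_\theta v(\theta)\ge v_0,\qquad p(|\mu|\le t)\ge c_0t^\alpha\quad(0<t\le1),$$
where $C_0,v_0,c_0$ are positive. In particular $\mu_*=0$. Define
$$h=\max(\tau,M^{-1/2}),\qquad K=\min(N,h^{-\alpha}),\qquad \rho=N^{-1/\alpha}+h\sqrt{\log K}+\Big(\frac K{M^{q-1}}\Big)^{1/q}.$$

**Theorem 4.3 (Worst-case rate).** The constants below do not depend on $(M,\tau,N)$, and $N=\infty$ is allowed.

(a) For every $\delta>0$ there is $C$ such that, whenever $\tau\ge1/M$ and $K\ge3$,
$$\sup_{\mathcal M}\mathbb E\Pi(|\mu|>C\rho)\le\delta.$$

(b) Suppose $c_0\le1/2$, $v_0\le1$ and $C_0\ge(2+\|G\|_q)^q$, where $G$ is standard normal. There are $c,K_0>0$ such that, whenever $K\ge K_0$,
$$\sup_{\mathcal M}\mathbb E\Pi\big(|\mu|\ge\tfrac13\min(1,\rho)\big)\ge c.$$
The supremum may be restricted to models satisfying FRT's Assumptions 4.1–4.3.

(c) If $\alpha<q$, then on the subclass where also $p(|\mu|\le t)\le C_1t^\alpha$ for all $t>0$, part (a) holds with $\rho$ replaced by $\max(\tau,M^{-1/2},N^{-1/\alpha})$.

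**Remarks.**

(i) In FRT's regime $K=o(M^{\alpha/2})$. Their conclusion therefore holds in probability on $\mathcal M$, for every $N_M\to\infty$, whenever $\alpha\le2(q-1)$.

(ii) If $p(|\mu|\le t)\asymp t$, as for a regular identified hypersurface under a prior density bounded above and below, part (c) gives the rate $\max(\tau,M^{-1/2},1/N)$.

(iii) For sample means with $q$ moments, Frazier et al. (2018, Section 3) obtain the optimized rate $M^{-q/(2(q+\alpha))}$. Minimizing $\rho$ at $N=\infty$ gives, up to a logarithm, the strictly better exponent $\min\{1/2,(q-1)/(q+\alpha)\}$. For ideal rejection ABC, this exponent can also be obtained as an upper bound by inserting the Fuk–Nagaev inequality into their general theorem. What Theorem 4.3 adds is the dependence on finite $N$, the range $M^{-1}\le\tau<M^{-1/2}$, and the matching lower bound.

### 4.3 Restoring the Original Scaling

Truncation is a standard protection against heavy tails (see, for example, Bubeck et al., 2013). Here the level can be set from $M$ and $\tau$ alone.

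**Proposition 4.4 (Clipped residuals).** Replace each simulated residual by its projection onto $[-\tau\sqrt M,\tau\sqrt M]$, leaving the definitions of $\mu$ and $\Delta$ unchanged. Under Assumption 2.1, the resulting pseudo-posterior concentrates almost surely for every schedule with $M\tau_M^2\to\infty$.

## 5 Illustrative Example: A Smooth Location Model

The models behind Theorem 4.2(b) are tailored to the schedule, but failure also occurs in an ordinary model. Let $\theta$ be uniform on the closed unit ball of $\mathbb R^{30}$, and let
$$Y=\|\theta\|^2+\xi,$$
where $\xi$ has Student's $t$ distribution with five degrees of freedom. Let $X$ be an independent standard normal variable, and generate the observations at $\theta=0$. Then $\beta^\circ=0$, $\mu(\theta)=\|\theta\|^2$ and $\Theta^\dagger=\{0\}$. FRT's Assumptions 4.1–4.3 hold, with four finite moments.

**Proposition 5.1.** Take $\tau=M^{-1/3}$, so that $M\tau^2\to\infty$. There is $C<\infty$ such that
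$$\limsup_{M\to\infty}\pi_{M,\tau}(\|\theta\|^2\le\eta)\le C\eta^9\qquad(0<\eta\le1).$$

This contradicts FRT's Theorem 4.8 as stated. The gap is in the proof of their Lemma 4.7, where an additive $O(M^{-1/2})$ error is multiplied by an exponentially growing factor and still treated as $O(M^{-1/2})$.

In the same example, Theorem 4.2 with $q=4.9$ shows that the weighted sample concentrates almost surely if $N_M\to\infty$ and $N_M\le M^{3.9}$. The Monte Carlo approximation is then consistent although its target is not.

## 6 Discussion and Conclusion

The guarantees available for the batched pseudo-posterior depend jointly on the residual tails, the bandwidth and the number of draws. Light tails permit far smaller bandwidths than a normal approximation suggests. Heavy tails can make additional draws harmful, and clipping prevents this in the regime $M\tau^2\to\infty$.

Our necessity statements concern guarantees over a class, so a particular simulator may behave better. For instance, the threshold $M^{-3/2}$ is attained by a discrete simulator. The rate theorem fixes $\beta^\circ$ and assumes $\mu_*=0$, and its upper bound does not cover $\tau<1/M$. None of these results shrinks the identified set, which is determined by the chosen projection.

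## Appendix A. Proofs

We use three classical inequalities. Let $S_n$ be a sum of $n$ i.i.d. centered variables $\xi_m$ with variance at most $\sigma^2$. Bennett's (1962) inequality, applied to $\min(\pm\xi_m,x/b)$, gives for $x,b>0$
$$\mathbb P\Big(|S_n|\ge x,\ \max_m|\xi_m|\le x/b\Big)\le2e^b\Big(1+\frac{x^2}{bn\sigma^2}\Big)^{-b}.\tag{1}$$
The Fuk–Nagaev inequality (Nagaev, 1979, Corollary 1.8) gives for $q\ge2$
$$\mathbb P(|S_n|\ge x)\le C_q\,n\,\mathbb E|\xi_1|^q\,x^{-q}+2e^{-c_qx^2/(n\sigma^2)}.\tag{2}$$
Etemadi's inequality (Billingsley, 1995, Theorem 22.5) is
$$\mathbb P\Big(\max_{k\le n}|S_k|\ge3x\Big)\le3\max_{k\le n}\mathbb P(|S_k|\ge x).$$

### Proof of Lemma 3.1

(a) For finite $N$, let $W=\sum_{j=2}^Nk_\tau(R_j)$ and
$$\phi(x)=N\,\mathbb E\frac{k_\tau(x)}{k_\tau(x)+W},\qquad x\ge0.$$
For $N=\infty$, let $\phi=k_\tau/\mathbb Ek_\tau(R)$. Since the particles are i.i.d., $\mathbb E\Pi(B)=\mathbb E[\phi(|R|);B]$ for every $B$.

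The function $\phi$ is continuous and nonincreasing, and $\phi(u_0)\ge k_\tau(u_0)\phi(0)$. Hence $\phi_0(x)=\phi(\max(x,u_0))$ satisfies $\phi_0\le\phi\le\phi_0/k_\tau(u_0)$. Each nonempty level set $\{\phi_0\ge y\}$ is $[0,\infty)$ or an interval $[0,u]$ with $u\ge u_0$. Integrating the hypothesis over $y$ gives
$$\mathbb E[\phi_0(|R|);B]\le\delta\,\mathbb E[\phi_0(|R|);B'],$$
and the claim follows.

(b) By the binomial Chernoff bound, with probability at least $1-e^{-Ns/8}$ at least $Ns/2$ particles have $|R_j|\le u$. On this event the denominator of $\Pi$ is at least $Nsk_\tau(u)/2$. The numerator has expectation $N\,\mathbb E[k_\tau(R);B]$. For $N=\infty$, use $\mathbb Ek_\tau(R)\ge sk_\tau(u)$. ∎

### Proof of Lemma 3.2

It suffices to treat one coordinate of $V$. Denote it by $\xi$ after centering conditionally on $\theta$.

*Polynomial tails.* Let $B_{j,l}$ indicate that particle $j$ is an outlier for some $M\in[2^l,2^{l+1})$. Etemadi's inequality and (1) with $b=q$ give, uniformly in $\theta$,
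$$\mathbb E[B_{j,l}\mid\theta]\le C2^l\,\mathbb P(|\xi|>c2^l\mid\theta)+C2^{-lq}.$$
The moment bound therefore implies $\sum_l2^{l(q-1)}\mathbb EB_{1,l}<\infty$. This settles $N=\infty$.

For finite $N$, the running means of the $B_{j,l}$ form a nonnegative reversed martingale. Doob's inequality gives, for each $\delta>0$,
$$\mathbb P\Big(\sup_N\frac1N\sum_{j\le N}B_{j,l}>\delta2^{-l(q-1)}\Big)\le\delta^{-1}2^{l(q-1)}\mathbb EB_{1,l}.$$
Apply Borel–Cantelli for each rational $\delta$.

*Exponential-type tails.* We have $\sup_\theta\mathbb E[e^{a|\xi|^\gamma}\mid\theta]<\infty$. Put $\xi'=\min(\xi,M)$ and $\lambda=bM^{\gamma-1}$ with $0<b\le a/2$. Then $\mathbb E[\xi'\mid\theta]\le0$ and $\lambda\xi'\le a|\xi|^\gamma/2$. The inequality $e^y\le1+y+y^2e^{\max(y,0)}/2$ gives $\mathbb E[e^{\lambda\xi'}\mid\theta]\le1+C\lambda^2$, with $C$ independent of $b$. Thus
$$\mathbb P(S_M>\varepsilon M\mid\theta)\le CMe^{-aM^\gamma}+\exp(-b\varepsilon M^\gamma+Cb^2M^{2\gamma-1}).$$
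Note that $2\gamma-1\le\gamma$. Taking $b$ small and treating $-\xi$ likewise gives $\mathbb Ef_M(\varepsilon)\le Ce^{-2cM^\gamma}$. Markov's inequality and Borel–Cantelli finish the proof. ∎

### Proof of Lemma 3.3

Here $S_n=Z_1+\dots+Z_n$. Make three choices in order.

1. Choose an integer $M_0\ge\kappa^{-1}\log4$ such that the Berry–Esseen error for $S_n$ is at most $1/12$ for all $n\ge M_0$.
2. Choose $\varepsilon$ with $\varepsilon\sqrt{2M_0/v_0}\le1/12$.
3. By Markov's inequality, choose $L$ with $\mathbb P(|S_n|>L)\le1/12$ for all $n\le2M_0$.

For $M_0\le n\le2M_0$, each of the events $S_n\in[0,L]$ and $S_n\in[-L,0]$ then has probability at least $1/2-3/12=1/4$.

Split the $M$ summands into $\lfloor M/M_0\rfloor$ blocks with lengths in $[M_0,2M_0]$. Require each block sum to lie in $[-L,0]$ if the preceding total is nonnegative, and in $[0,L]$ otherwise. The total then lies in $[-L,L]$ after every block. This event has probability at least $4^{-M/M_0}\ge e^{-\kappa M}$. ∎

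### Proof of Lemma 3.4

We use band-limited test functions, a standard device in local limit theory (Stone, 1965). Condition on $\theta$ and let $S_n=Z_1+\dots+Z_n$. The characteristic function of $Z-\mu$ satisfies
$$\chi(t)=1-vt^2/2+O(|t|^{\min(q,3)}),$$
with a uniform constant. Hence $|\chi(t)|\le e^{-v_0t^2/4}$ on a fixed interval $[-t_0,t_0]$. Set $L_1=4/t_0$.

Let $g$ be continuous and integrable, with Fourier transform $\hat g$ supported in $[-4,4]$. For $w\ge L_1$, Fourier inversion gives
$$\mathbb E\,g\Big(\frac{S_n-x}{w}\Big)=\frac{w}{2\pi\sqrt n}\int\hat g\Big(\frac{wt}{\sqrt n}\Big)e^{it(n\mu-x)/\sqrt n}\,\chi\Big(\frac t{\sqrt n}\Big)^n dt.\tag{3}$$
The integrand is bounded in modulus by $\|g\|_1e^{-v_0t^2/4}$.

(b) Taking $g(y)=(\sin y/y)^4$ in (3) yields
$$\sup_x\mathbb P(|S_n-x|\le w)\le Cw/\sqrt n.$$
Split the batch into parts of sizes $\lfloor M/2\rfloor$ and $\lceil M/2\rceil$. If $|R-\mu|>r$, one part deviates from its mean by more than $Mr/2$. By (2), this has probability at most $CT(r)$. Given that part, the event $|R|\le u$ confines the other part to an interval of length $2Mu$, which has probability at most $C\psi(u)$.

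(a) Take $g(y)=(1-y^2)(\sin y/y)^4$. Its transform is supported in $[-4,4]$, it satisfies $g\le\mathbf 1_{[-1,1]}$, and $\hat g(0)=2\pi/3-\pi/2=\pi/6$. Apply (3) with $n=M$, $x=0$ and $w=Mu$, in the range
$$L_1/M\le u\le c_1/\sqrt M,\qquad|\mu|\le c_1/\sqrt M.$$
This range forces $M\ge(L_1/c_1)^2$. As $c_1\to0$, dominated convergence shows that the integral differs from $(\pi/6)\sqrt{2\pi/v}$ by a uniformly vanishing amount. Since $v\le C_0^{2/q}$, a small fixed $c_1\le1$ gives $\mathbb P(|R|\le u)\ge cu\sqrt M$ in this range.

Next choose $A\ge1$ with $A^2\ge8C_0^{2/q}$. If $u\ge A/\sqrt M$ and $|\mu|\le u/2$, Chebyshev's inequality gives $\mathbb P(|R|\le u)\ge1/2$.

Finally put $L=\max(1,L_1A/c_1)$. If $u\ge L/M$ and $c_1/\sqrt M<u<A/\sqrt M$, then $L_1/M\le c_1/\sqrt M$. The first bound therefore applies at radius $c_1/\sqrt M$. Monotonicity in $u$ completes the proof, with $c\le\min(1/2,c_1/A)$. ∎

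### Proof of Theorem 4.2(a)

Work on the event of probability one where Lemma 3.2 holds, and the fraction of draws with $\Delta<\varepsilon$ tends to $p(\Delta<\varepsilon)$, for all rational $\varepsilon>0$. Step 4 removes one more null set. Fix a rational $\eta>0$.

*Step 1: reduction.* A particle that is not an $\varepsilon$-outlier satisfies $|R_j-\mu(\theta_j)|\le2\varepsilon$ for all large $M$, uniformly in $j$. This also holds with $\beta_M$, because the particle's batch mean of $\mathbf X$ is uniformly bounded.

Let $D_M$ be the average unnormalized weight. Counting the non-outliers with $\Delta<\varepsilon$ gives, eventually,
$$D_M\ge\tfrac12\,p(\Delta<\varepsilon)\,e^{-(\mu_*+3\varepsilon)^2/(2\tau^2)}.\tag{4}$$
Write $f_M=f_M(\eta/4)$. Then, eventually,
$$\Pi(\Delta>\eta)\le\frac{e^{-(\mu_*+\eta/2)^2/(2\tau^2)}+f_M}{D_M}.$$
The first term tends to zero by (4) with $\varepsilon=\eta/12$. It remains to prove $f_M/D_M\to0$. By admissibility, it suffices to do so along any subsequence satisfying one of the two conditions.

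*Step 2: the particle condition.* Lemma 3.2 gives $N_Mf_M\to0$. Since $N_Mf_M$ is an integer, eventually $f_M=0$.

*Step 3: the bandwidth condition, except for $\mathcal W_1$ with $\mu_*=0$.* Put $\ell_M=\log M$ in $\mathcal P_q$ and $\ell_M=M^\gamma$ in $\mathcal W_\gamma$. Eventually $f_M\le e^{-c\ell_M}$, where $c$ does not depend on the $\varepsilon$ in (4). Hence
$$\frac{f_M}{D_M}\le C_\varepsilon\exp\Big(-c\ell_M+\frac{(\mu_*+3\varepsilon)^2}{2\tau^2}\Big).$$
This tends to zero if $\tau^{-2}=o(\ell_M)$. It also tends to zero if $\mu_*=0$ and $\tau^{-2}=O(\ell_M)$, on taking $\varepsilon$ small.

*Step 4: $\mathcal W_1$ with $\mu_*=0$ and $\tau^{-2}=o(M^3)$.* Fix a rational $\kappa>0$. For large $M$, the residual computed with $\beta_M$ has uniformly bounded third moments and variance bounded away from zero. Its conditional mean converges uniformly to $\mu$. Lemma 3.3 thus applies on a fixed set of positive prior mass. For some $L=L(\kappa)$ and all large $M$,
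$$\mathbb P(|R|\le L/M)\ge e^{-2\kappa M}.$$
If $N_M\ge e^{3\kappa M}$, the fraction of particles with $|R_j|\le L/M$ is at least $e^{-2\kappa M}/2$, except with probability at most $\exp(-e^{\kappa M}/8)$. By Borel–Cantelli, almost surely, for every rational $\kappa$ and all large $M$ with $N_M\ge e^{3\kappa M}$,
$$D_M\ge\tfrac12\exp\Big(-2\kappa M-\frac{L^2}{2M^2\tau^2}\Big).\tag{5}$$

By Step 2 and passage to a further subsequence, we may assume $\log N_M\ge aM$ for some $a>0$. We have $f_M\le e^{-cM}$ eventually. Choose $\kappa<\min(a,c)/3$. Since $1/(M^2\tau^2)=o(M)$, inequality (5) gives $f_M/D_M\to0$. ∎

### Proof of Theorem 4.2(b)

Take a subsequence witnessing non-admissibility, and thin it so that the two ratios implicit in the table converge in $[0,\infty]$. A ratio in an $O(\cdot)$ condition then tends to infinity, and a ratio in an $o(\cdot)$ condition has a nonzero limit. All values of $M$ below come from this subsequence.

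Let $\Theta=I\cup F$, where $I=[0,1]$ and $F=[2,3]$, with the uniform prior. In all laws, $X$ is standard normal and independent of $Y$. The observed $Y$ has mean zero, so $\beta^\circ=0$ and $Z=Y$. When $\mu_*=0$, the observed law is the simulator's law at $\theta=0$.

*Case 1: every class except $\mathcal W_1$ with $\mu_*=0$.* The construction uses the classical single-large-jump mechanism (Nagaev, 1979). In $\mathcal P_q$, set $\lambda(M)=M^{1-q}$. In $\mathcal W_\gamma$, set $\lambda(M)=e^{-aM^\gamma}$, where $0<a\le1/2$ is such that $\log N_M\ge2aM^\gamma$ eventually. In both cases $N_M\lambda(M)\to\infty$. We will choose $M_1<M_2<\cdots$ below. Write $\lambda_i=2^{-i}\lambda(M_i)$.

Define a variable $J$ as follows. For each $i$, with probability $\lambda_i/M_i$ it has *type $i$* and is uniform on $[-2M_i,2M_i]$. With the remaining probability it is zero. Then $\mathbb E|J|^q\le2^q$ in the polynomial case, and $\mathbb Ee^{a|J|^\gamma/2}\le2$ in the other case.

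On $F$, let $Z=b(1+G+J)$, where $G$ is an independent standard normal variable. On $I$, let $Z\sim\mathcal N(\mu(\theta),1)$. The remaining choices depend on the class.

- If the class has $\mu_*=0$, take $b=1$ and $t_i=2^{-i}$. Let $\mu$ be continuous and nondecreasing on $I$, with $\mu(0)=0$ and $\mu(e^{-M_i})=2t_i$.
- Otherwise, take a large constant $b$, let $t_i=b/8$, and set $\mu(\theta)=b(1+\theta)/4$ on $I$.

This model lies in the class, satisfies the stated assumptions, and has $\Theta^\dagger=\{0\}$. Moreover $\mu\ge2t_i$ on $[e^{-M_i},1]$.

Consider $M=M_i$ and $\theta\in F$. Exactly one draw has type $i$ with probability $\lambda_i(1-\lambda_i/M)^{M-1}\ge\lambda_i/2$. Given this event, $R/b$ is the sum of a uniform variable on $[-2,2]$ and an independent variable with mean $1$ and variance $O(1/M)$. For large $i$, the latter lies in $[1/2,3/2]$ with probability at least $1/2$. Therefore
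$$\mathbb P(\theta\in F,|R|\le u)\ge\frac{\lambda_iu}{16b}\qquad(u\le b/2).$$
Bounding the Gaussian density gives
$$\mathbb P(\theta\in I,|R|\le u)\le u\sqrt M\,\big(e^{-M}+e^{-Mt_i^2/2}\big)\qquad(u\le t_i).$$

Apply Lemma 3.1(a) to $B=\{\theta\in I,|R|\le t_i\}$, with $u_0=0$ and $B'$ the sure event. Its hypothesis follows from the two displays for $u\le t_i$, and by monotonicity for $u>t_i$. Apply Lemma 3.1(b) to $\{|R|>t_i\}$, with $u=t_i/2$ and $s=\lambda_it_i/(32b)$. Together these give
$$\mathbb E\Pi(I)\le\frac{16b\sqrt M}{\lambda_i}\big(e^{-M}+e^{-Mt_i^2/2}\big)+e^{-N\lambda_it_i/(256b)}+\frac{64b}{\lambda_it_i}e^{-3t_i^2/(8\tau^2)}.\tag{6}$$

For fixed $i$, the right side depends only on $M_i$, and it tends to zero as $M_i\to\infty$. Indeed, in the classes with $\mu_*=0$, $\log(1/\lambda(M))$ is both $o(M)$ and $o(\tau^{-2})$. In the unrestricted classes it is eventually at most $M/2$ and is $O(\tau^{-2})$, so one large $b$ works for all $i$. Choose the $M_i$ successively so that the right side of (6) is at most $1/i$. Then $\mathbb E\Pi(F)\to1$ along $(M_i)$.

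*Case 2: $\mathcal W_1$ with $\mu_*=0$.* Here $M^3\tau^2\le A$ and $\log N\ge aM$ for some $A,a>0$. The set of $\omega\in[1/4,1/2]$ with $\operatorname{dist}(M\omega,\mathbb Z)\ge1/4$ has measure tending to $1/8$. By the reverse Fatou lemma, some $\omega$ belongs to infinitely many of these sets. Restrict to the corresponding $M$.

On $I$, let $Z=\operatorname{Bernoulli}(\omega+\theta/4)-\omega$. Then $\mu(\theta)=\theta/4$. Every batch has $|R|\ge1/(4M)$, so its weight is at most $e^{-M/(32A)}$.

On $F$, let $Z$ take the values $-1,0,1$ with probabilities proportional to $e^{-\zeta},1,e^\zeta$, where $0<2\zeta<\min(a,1/(32A))$. Its mean is positive. Zero is a most frequent value of the sum over $\{-1,0,1\}^M$, so at least $3^M/(2M+1)$ sequences sum to zero. Each has probability $(1+2\cosh\zeta)^{-M}\ge3^{-M}e^{-\zeta M}$. Hence $\mathbb P(R=0)\ge e^{-2\zeta M}$ for large $M$. Lemma 3.1(b) with $u=0$ gives
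$$\mathbb E\Pi(I)\le\exp\big(-e^{(a-2\zeta)M}/8\big)+2e^{2\zeta M-M/(32A)}\longrightarrow0.$$
This model has bounded residuals and satisfies FRT's Assumptions 4.1–4.3. ∎

### Proof of Theorem 4.3

Put $\epsilon=K^{-1/\alpha}=\max(h,N^{-1/\alpha})$. Since $K\ge3$, we have $h<1$, $M\ge2$ and $\epsilon\le\rho$.

**Part (a).** Lemma 3.4(a) and the prior mass bound give
$$\mathbb P(|R|\le u)\ge c\,\psi(u)\min\{1,\max(u,M^{-1/2})\}^\alpha\qquad(u\ge L/M).\tag{7}$$

For measurable $H\subset\Theta$, let $B=\{\theta\in H,\ |R-\mu|>r\}$. If $u\ge L\tau$, then $u\ge L/M$, and (7) and Lemma 3.4(b) imply
$$\mathbb P(B,|R|\le u)\le Ch^{-\alpha}p(H)T(r)\,\mathbb P(|R|\le u).$$
Lemma 3.1(a) with $u_0=L\tau$ yields $\mathbb E\Pi(B)\le Ch^{-\alpha}p(H)T(r)$. For finite $N$, (2) also gives $\mathbb E\Pi(B)\le N\mathbb P(B)\le CNp(H)T(r)$. Thus
$$\mathbb E\Pi(\theta\in H,\ |R-\mu|>r)\le CK\,p(H)\,T(r).\tag{8}$$

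Let $A\ge L$ be a large constant. If $A\epsilon>1$, the claim is trivial with $C\ge AC_0^{1/q}$, since $|\mu|\le C_0^{1/q}$. Otherwise, by (7), Lemma 3.1(b) applies with $u=A\epsilon$ and $s=cA^\alpha/K$. Using $N\ge K$ and $\rho^2\ge\tau^2\log K$, we obtain
$$\mathbb E\Pi(|R|>2A\rho)\le e^{-cA^\alpha}+CK^{1-3A^2/2}.$$
Since $M\rho^2\ge\log K$ and $\rho^q\ge KM^{1-q}$, inequality (8) gives
$$\mathbb E\Pi(|R-\mu|>A\rho)\le C\big(K^{1-cA^2}+A^{-q}\big).$$
For large $A$ the two bounds sum to at most $\delta$, uniformly in $K\ge3$. Hence $\mathbb E\Pi(|\mu|>3A\rho)\le\delta$.

**Part (b).** Use $\Theta=I\cup F$, the prior and the covariate from the proof of Theorem 4.2(b), with the observations generated at $\theta=0$. On $I$, let $Z\sim\mathcal N(\theta^{1/\alpha},1)$, so that $p(I\cap\{\mu\le t\})=t^\alpha/2$ for $t\le1$. Each law on $F$ specified below gives a model in $\mathcal M$ that satisfies FRT's assumptions. We need two estimates:
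$$\mathbb P(\theta\in I,|R|\le u)\le C\psi(u)\max(u,M^{-1/2})^\alpha\qquad(u\ge0),\tag{9}$$
$$\mathbb P(\theta\in I,|R|\le u)\ge u^\alpha/6\qquad(M^{-1/2}\le u\le1).\tag{10}$$
To prove them, write $R=\mu+G/\sqrt M$. For $u\ge M^{-1/2}$, (9) follows because $|R|\le u$ implies $\mu\le u+|G|/\sqrt M$. For smaller $u$, integrate the bound $\mathbb P(|R|\le u\mid\theta)\le Cu\sqrt M e^{-M\mu^2/4}$ over $I$. For (10), require $\mu\le u$ and $-1\le G\le0$.

We show that $\mathbb E\Pi(|\mu|\ge r)\ge c$ is attainable for each of the following radii.

*First radius: $r=N^{-1/\alpha}$, for finite $N$.* Let $Z\sim\mathcal N(1,1)$ on $F$. With probability $(1-1/(2N))^N\ge1/2$, no particle has $\mu<r$.

*Second and third radii.* For $r=\min\{1,\sqrt{\log K/M}\}$, let $Z\sim\mathcal N(r,1)$ on $F$. By symmetry of the interval,
$$\mathbb P(|r+G/\sqrt M|\le u)\ge e^{-Mr^2/2}\,\mathbb P(|G|\le u\sqrt M).$$
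For $r=\min\{1,(K/M^{q-1})^{1/q}\}$, let $Z=r+G+J$ on $F$. Here $J$ is independent of $G$, equals each of $\pm Mr$ with probability $1/(2MK)$, and is otherwise zero. Then $\mathbb E|J|^q\le1$. With probability at least $1/(4K)$, the batch contains exactly one jump and it is negative, in which case $R\sim\mathcal N(0,1/M)$.

In both models,
$$\mathbb P(\theta\in F,|R|\le u)\ge c\,\psi(u)/K\qquad(u\ge0).\tag{11}$$
Take $K_0\ge96$ and $u_1=(96/K)^{1/\alpha}\in[h,1]$. By (10), Lemma 3.1(b) applies at $u_1$ with $s=16/K$. Decompose into shells $ju_1<|R|\le(j+1)u_1$, and use (9) and $\tau\le u_1$. For a large fixed integer $D$,
$$\mathbb E\Pi(\theta\in I,|R|>Du_1)\le e^{-2}+C\sum_{j\ge D}(j+1)^\alpha e^{-(j^2-1)/2}\le\tfrac12.$$
By (9) and (11), for all $u\ge0$,
$$\mathbb P\big(\theta\in I,|R|\le\min(u,Du_1)\big)\le C'\,\mathbb P(\theta\in F,|R|\le u).$$
Lemma 3.1(a) gives $\mathbb E\Pi(\theta\in I,|R|\le Du_1)\le C'\,\mathbb E\Pi(F)$. Hence $\mathbb E\Pi(F)\ge1/(2+2C')$.

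*Fourth radius: $r=\min\{1,\tau\sqrt{\log K}\}$, when $\tau\ge M^{-1/2}$.* Let $Z\sim\mathcal N(r,1)$ on $F$. Since $r\ge M^{-1/2}$, we have $\mathbb P(|R|\le r)\ge1/6$. Summing (9) over shells of width $\tau$ gives $\mathbb E[k_\tau(R);\theta\in I]\le C\tau^\alpha\le C/K$. By Lemma 3.1(b),
$$\mathbb E\Pi(I)\le e^{-K/48}+CK^{-1/2}\le\tfrac12$$
if $K_0$ is large.

The largest applicable radius is at least $\min(1,\rho)/3$, which proves (b).

**Part (c).** As in (a), we may assume $u=A\epsilon\le1$ and take $s=cu^\alpha$. For $D\ge2$ and $j\ge0$, put $r_j=2^jDu$ and $H_j=\{r_j<|\mu|\le2r_j\}$. Then $p(H_j)\le Cr_j^\alpha$.

Let $x_j=r_j/\epsilon=2^jDA$. Since $M\epsilon^2\ge1$ and $M^{1-q}\epsilon^{-q}\le1$, inequality (8) yields
$$\sum_j\mathbb E\Pi(\theta\in H_j,\ |R-\mu|>r_j/2)\le C\sum_jx_j^\alpha\big(e^{-cx_j^2}+x_j^{-q}\big).$$
The remaining particles in $H_j$ have $|R|>r_j/2\ge u\ge\tau$. Applying Lemma 3.1(b) once to the union of these events bounds their expected weight by
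$$e^{-cA^\alpha}+C\sum_j(2^jD)^\alpha e^{-4^jD^2/8}.$$
Choose $A$ and then $D$ large. Because $\alpha<q$, this gives $\mathbb E\Pi(|\mu|>DA\epsilon)\le\delta$. ∎

### Proof of Proposition 4.4

Put $b=\tau\sqrt M\to\infty$ and $\ell_M=M/b$. Clipping changes the conditional mean by at most $\mathbb E[Z^2\mid\theta]/b$, which tends to zero uniformly. Bernstein's inequality then gives, for the clipped batch mean and all large $M$,
$$\sup_\theta\mathbb P(|R-\mu(\theta)|>\varepsilon\mid\theta)\le2e^{-2c\ell_M},$$
where $c$ depends on $\varepsilon$. Eventually $\ell_M\ge\sqrt M$. By Markov's inequality and Borel–Cantelli, almost surely the fraction of such particles is eventually at most $e^{-c\ell_M}$. Since $\tau^2\ell_M=b\to\infty$, Steps 1 and 3 of the proof of Theorem 4.2(a) apply unchanged. ∎

### Proof of Proposition 5.1

The density of $\xi$ is comparable to $(1+|x|)^{-6}$, and $p(\mu\le t)=t^{15}$ for $t\le1$. We compare numerator and denominator with $\tau M^{-4}=M^{-13/3}$.

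*Denominator.* Fix $\theta$ with $\mu\in[1/2,1]$. Let $A_m$ be the event that $|R|\le\tau$, that every error other than $\xi_m$ is at most $M/8$ in absolute value, and that the sum of those errors is too. For large $M$, this forces $M/4\le|\xi_m|\le2M$, so the $A_m$ are disjoint.

The conditions on the other errors have probability tending to one. Given them, $\xi_m$ must fall in an interval of length $2M\tau$ on which its density is at least $cM^{-6}$. Summing over $m$ and integrating over $\theta$ gives $\mathbb Ek_\tau(R)\ge c\tau M^{-4}$.

*Numerator.* The set $\{\mu\le M^{-3/10}\}$ has prior mass $M^{-9/2}=o(M^{-13/3})$. For $\mu>M^{-3/10}$, distinguish three events.

1. If $|R|>\mu/2$, the weight is at most $\exp(-M^{1/15}/8)$.
2. If $|R|\le\mu/2$ and all $|\xi_m|\le M\mu/24$, apply (1) with $x=M\mu/2$ and $b=12$. The probability is at most $C(M\mu^2)^{-12}\le CM^{-24/5}=o(M^{-13/3})$.
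3. If some $|\xi_m|>M\mu/24$, integrate first over that error. Its density there is at most $C(M\mu)^{-6}$, and the kernel integrates to $\sqrt{2\pi}M\tau$. Summing over $m$, the expected weight is at most $C\tau M^{-4}\mu^{-6}$.

Consequently
$$\pi_{M,\tau}(\mu\le\eta)\le C\int_0^\eta t^{-6}\,15t^{14}\,dt+o(1)\le C\eta^9+o(1).\qquad∎$$
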